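# Proximal Fine-Tuning Forgets Distribution Shift Harmonically: Tight Worst-Case Bounds for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic recommenders stay current by fine-tuning in every period and restarting occasionally. Yoo et al. support this practice with a bound that gives old distribution shifts exponentially small weight, assuming that fine-tuning minimizes an exponentially weighted sum of all past losses. We determine what holds on convex losses for the proximal update, which sees only the previous model and the new data.

With a constant step and exact losses, the worst-case weight of a shift of age $k$ is $1/(2k-1)$, up to a factor of two. In unrestricted dimension, shifts of size $d$ can accumulate over $T$ periods to $(\frac12\ln T+O(1))d$, and no further. For sampled Lipschitz losses on a bounded domain, and every shift budget that is nondecreasing in age, we find the minimax error of predetermined step schedules after an ideal restart, up to universal constants. It can exceed the error of model averaging by a factor $\Theta(\log T)$. A logarithmic loss persists for every data-dependent step rule when the model is served in all periods and the environment reacts to it. In a two-group example, arbitrarily small shifts produce a Hit@1 disparity of $1/2$.

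## 1 Introduction

Recommender systems must follow changing preferences while serving all user groups well. FADE [1] does so by fine-tuning on each new batch with a fairness penalty. Its analysis gives the shift from $k$ periods ago a weight proportional to $(1-\gamma)\gamma^{k-1}$, and it recommends fine-tuning with restart.

These weights come from Assumption 4 of [1], adapted from proximal regularization [2]. It posits that the fine-tuned model minimizes the weighted sum of all past losses. An actual proximal update has no access to those losses. We ask how much of the guarantee it can attain. There are three challenges. **(C1) Many time scales.** Different parameters forget at different speeds, so shifts of different ages can do damage simultaneously. **(C2) Tuning.** A lower bound must defeat every schedule, including those that remove the logarithmic last-iterate loss in stationary optimization. **(C3) Monitoring.** An operator may inspect the data before deciding how much to train.

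Our contributions are as follows. All concern convex losses.

- **Forgetting law.** For exact losses, we determine the worst-case influence of any sequence of shifts under any schedule within a factor of two. For constant steps and shift budgets we find the sharp leading constant (Theorem 1).
- **Optimal tuning.** For sampled Lipschitz losses on a bounded domain and every monotone shift budget, either freezing or linear decay is optimal among predetermined schedules, up to a constant. The optimal error contains a harmonic sum of shifts (Theorem 2), which averaging avoids (Proposition 1).
- **Adaptive rules.** Against one reactive environment, every rule for choosing steps suffers logarithmic amplification in some period (Theorem 3).
- **Fairness.** We construct a recommender in which the amplified error falls entirely on one group (Proposition 3).

These results show that Assumption 4 of [1] cannot be replaced by the proximal update itself, even for linear losses.

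## 2 Problem Definition

**Notations.** Models lie in a compact convex set $\mathcal W\subset\mathbb R^n$ with the Euclidean norm. The dimension is finite but unrestricted unless stated. Period $t$ has a distribution over convex Lipschitz sample losses with mean $L_t$. The average of $m$ independent samples is $\widehat L_t$, and $\sigma=m^{-1/2}$. Losses are *exact* if $\widehat L_t=L_t$. The test loss is $f=L_{T+1}$, and the *excess* of $W$ is $f(W)-\min f$. Period $t$ has *age* $T+1-t$. Except in Theorem 3, the distributions are fixed in advance and batches are independent.

**Fine-tuning.** Given $W_0$ and steps $\eta_t\ge0$, let
$$W_t=\arg\min_{W\in\mathcal W}\Big\{\eta_t\widehat L_t(W)+\tfrac12\|W-W_{t-1}\|^2\Big\},\qquad t=1,\dots,T.\tag{1}$$
For linear losses on a box, (1) coincides with any number of full-batch projected gradient epochs whose learning rates sum to $\eta_t$.

**Restart.** An instance is *normalized* if $\mathcal W$ has diameter at most 1, sample losses are 1-Lipschitz, and $W_0$ minimizes $L_0$. Thus $W_0$, which is part of the instance, is the output of a restart with no learning error.

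**Definition 1 (Shift).** Let $\operatorname{osc}g=\max_{\mathcal W}g-\min_{\mathcal W}g$. The shift of period $t$ is $D_t=\operatorname{osc}(L_t-f)$.

This is within a factor of two of the shift measure in [1] (§A.1). For any probability vector $\alpha$, a minimizer of $\sum_t\alpha_tL_t$ has excess at most $\sum_t\alpha_tD_t$. Hence neither retraining nor the idealized fine-tuning of [1] amplifies shift.

**Problem 1.** **Input:** $m$, $T$, and a budget $0\le\delta_1\le\dots\le\delta_{T+1}\le1$. **Output:** the smallest worst-case expected excess over normalized instances whose shift at age $k$ is at most $\delta_k$.

We write $\mathcal E^{\rm ft}$ for this value when the learner runs (1) with a deterministic schedule chosen from the input. We write $\mathcal E^{\rm all}$ when the learner is arbitrary. Monotone budgets express the premise of [1] that older data are further from the test distribution.

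## 3 The Limits of Fine-Tuning

We first analyze a given schedule (§3.1), then optimize the schedule (§3.2), and then allow it to depend on the data (§3.3). We discuss dimension in §3.4.

### 3.1 Harmonic vs. Exponential Forgetting

For positive steps, define
$$S_t=\eta_t+\dots+\eta_T,\qquad S_{T+1}=0,\qquad w_t=\frac{\eta_t}{S_t+S_{t+1}}.$$

**Theorem 1 (Forgetting law).** *Fix positive steps, and let $W_0$ be within distance $R$ of a minimizer of $f$.*

*(a) For exact convex losses,*
$$f(W_T)-\min f\le\frac{R^2}{4S_1}+\sum_{t=1}^Tw_tD_t.$$
*For sampled 1-Lipschitz losses, this holds in expectation with $D_t+2\eta_t\sigma^2$ in place of $D_t$.*

*(b) For any $R,d_1,\dots,d_T\ge0$, there are exact linear losses on a box with $D_t\le d_t$ and*
$$f(W_T)-\min f\ge\frac{R^2}{4S_1}+\frac12\sum_{t=1}^Tw_td_t.$$

*(c) For a constant step, $R=0$, and exact convex losses with all $D_t\le d$, the worst-case excess is $(\frac12\ln T+O(1))d$.*

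Proofs are in §A.2. For a constant step, the weights by age are $1,\frac13,\frac15,\dots$, whatever the size of the step. Intuitively, each range of ages corrupts a separate parameter, which is just too slow to recover before the test.

### 3.2 The Best Fine-Tuning Strategy after a Restart

Sampling noise penalizes large steps, while an outdated restart penalizes small ones. The next theorem resolves this trade-off for every budget.

**Theorem 2 (Optimal schedule).** *For every input of Problem 1, let*
$$V=\min\Big\{\delta_{T+1},\ \min_{1\le k\le T}\Big(\frac{\sigma}{\sqrt k}+\sum_{i=1}^k\frac{\delta_i}{i}\Big)\Big\}.$$
*Then $cV\le\mathcal E^{\rm ft}\le2V$ for a universal $c>0$. The lower bound uses only linear losses on boxes. The upper bound is attained by freezing the model or by linear decay over the last $k$ periods.*

For comparison, we record what standard averaging and two-point arguments give.

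**Proposition 1 (Averaging).** *Consider a normalized instance and a probability vector $(\alpha_0,\dots,\alpha_T)$ with $\alpha_1\le\dots\le\alpha_T$. Run (1) with the constant step $\sqrt{\alpha_T}/(2\sigma)$. Then $\sum_t\alpha_tW_t$ has expected excess at most*
$$\sum_{t=0}^T\alpha_tD_t+2\sigma\sqrt{\alpha_T}.$$
*Moreover, $U/16\le\mathcal E^{\rm all}\le2U$, where*
$$U=\min\Big\{\delta_{T+1},\ \min_{1\le k\le T}\Big(\frac\sigma{\sqrt k}+\delta_k\Big)\Big\}.$$

Proofs are in §A.3. Serving an exponential moving average of the models therefore recovers the shift weights of [1], at the cost of one more parameter vector. Serving the last model replaces $\delta_k$ by $\sum_{i\le k}\delta_i/i$.

We always have $V\le(1+\ln T)U$. For $\delta_1=\dots=\delta_T=d=\sigma/\sqrt T$ and $\delta_{T+1}=1$, we have $U\le2d$ and $V\ge d\ln T$, because $\sqrt{T/k}\ge\ln(T/k)$. Thus the largest ratio $\mathcal E^{\rm ft}/\mathcal E^{\rm all}$ is $\Theta(\log T)$.

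### 3.3 Data-Dependent Steps

Theorem 2 concerns deterministic schedules and one test date. In that setting, stopping at a random period imitates averaging in expectation. A recommender, however, is served in every period, and its users react to it. Call an environment *reactive* if the distribution in period $t$ may depend on $W_0,\dots,W_{t-1}$.

**Theorem 3 (Arbitrary step rules).** *Let $d,\Delta>0$ and let $J\ge1$ be an integer with*
$$8^{J+1}\le\sigma/d,\qquad Jd\le4(T+1)\Delta.$$
*There is a normalized reactive environment, satisfying $\operatorname{osc}(L_s-L_t)\le d+\Delta|s-t|$ for all $s,t$, such that for every realization of the samples and every sequence of nonnegative steps,*
$$\max_{1\le t\le T}\big(L_{t+1}(W_t)-\min L_{t+1}\big)\ge Jd/8.$$
*In the same environment, for any $\gamma,\beta\in(0,1)$, with probability at least $1-\beta$ the minimizers of $\gamma^tL_0+\sum_{s=1}^t(1-\gamma)\gamma^{t-s}\widehat L_s$ have next-period excess at most*
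$$d+\frac{\Delta}{1-\gamma}+\sigma\sqrt{(1-\gamma)\ln(2T/\beta)}\qquad\text{for all }t\le T.$$

The proof is in §A.4. The lower bound holds on every path, so it covers steps chosen by validation, line search, or randomization. One may take $J$ of order $\log(\sigma/d)$. With $\Delta=Jd/(4(T+1))$ and $1-\gamma=T^{-1/2}$, the second bound tends to $d$ as $T\to\infty$.

This quantifies the need for restarts. To keep the excess below $Jd/8$, a restart is needed within about $Jd/(4\Delta)$ periods. Over that interval, even a frozen model has excess at most $d+Jd/4$.

### 3.4 Dimension Analysis

Large amplification requires many parameters.

**Proposition 2.** *For exact convex losses in $\mathbb R^n$ with all $D_t\le d$, every step sequence satisfies $f(W_T)\le f(W_0)+2nd$. For a constant step and an optimal $W_0$, the worst-case excess has limit inferior at least $nd$ as $T\to\infty$.*

The proof is in §A.5.

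## 4 An Example in User-side Fairness

We address two questions. **RQ1.** Can the amplified error fall on one group? **RQ2.** Does enforcing parity remove it?

### 4.1 Settings

There are two items, A and B. The parameter $W_u\in[0,1]$ is the probability that B is ranked first for user $u$. The exact loss is one minus Hit@1. Both Hit@1 and its disparity between groups are averaged over interactions, as in FADE's training objective.

Each of the two groups has $J$ cohorts. Cohort $j$ has $3^{j-1}$ equally active users and generates a fraction $1/(2J)$ of all interactions. Everyone prefers A, except that in an *affected* group, cohort $j$ prefers B at ages in $(3^{j-1},3^j]$. We take $T=3^J$, $\eta_t=J$, and the optimal initial model $W_0=0$.

### 4.2 Results

**Proposition 3.** *(a) If one group is affected, all shifts are at most $1/J$, yet fine-tuning has test disparity $1/2$. Every minimizer of a weighted average of past losses has disparity at most $2/J$.*

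*(b) If both groups are affected, all shifts are at most $2/J$, yet every user ends with Hit@1 equal to $1/2$. This remains true after adding to (1) any penalty on the current disparity that is minimized at zero.*

The proof is in §A.5. Part (b) covers the absolute-value form of the penalty in [1], but not its one-sided form.

## 5 Related Work

**Learning under drift.** Weighted-loss bounds of the kind used in [1] go back to Ben-David et al. [3]. The rate $U$ is the familiar balance between window length and drift [4, 5], and we claim no novelty for Proposition 1. Step schedules under drift have been studied for strongly convex tracking [6], dynamic regret [7], and regression with a limited optimizer [8]. Theorem 2 instead treats general convex losses and every monotone budget on loss differences.

**Last iterates.** In stationary optimization, standard schedules lose a logarithm [9, 10]. Schedules that know the horizon remove it [11], and linear decay is one of them [12, 13]. Without the horizon, some loss is unavoidable for predetermined steps [14]. Our lower bounds differ in that the loss caused by shift survives both knowledge of the horizon (Theorem 2) and arbitrary adaptivity (Theorem 3).

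Harmonic weights already appear in last-iterate upper bounds [9]. Our proof of Theorem 1(a) adapts the moving reference point of Zamani and Glineur [12], which Cai and Diakonikolas [15] applied to incremental proximal methods. With exact losses and no shift, it recovers the tight proximal rate of [16]. We handle sampling by the stability argument of [17]. Proposition 2 is a counterpart, for shifted losses, of the linear dimension dependence that Beretta et al. [18] proved for the subgradient method.

## 6 Conclusion

On convex losses, proximal fine-tuning forgets shift harmonically in the worst case. Tuning its steps after a restart cannot recover the exponential weights of [1], whereas averaging the served model can. Our lower bounds concern individual periods rather than time averages, and they do not cover momentum or coordinatewise methods such as Adam.

## References

[1] H. Yoo et al. Ensuring user-side fairness in dynamic recommender systems. WWW 2024.

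[2] A. Rajeswaran, C. Finn, S. Kakade, S. Levine. Meta-learning with implicit gradients. NeurIPS 2019.

[3] S. Ben-David et al. A theory of learning from different domains. Machine Learning, 2010.

[4] M. Mohri, A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. ALT 2012.

[5] A. Mazzetto, E. Upfal. An adaptive algorithm for learning with unknown distribution drift. NeurIPS 2023.

[6] J. Cutler, D. Drusvyatskiy, Z. Harchaoui. Stochastic optimization under distributional drift. JMLR, 2023.

[7] M. Fahrbach, A. Javanmard, V. Mirrokni, P. Worah. Learning rate schedules in the presence of distribution shift. arXiv:2303.15634.

[8] Y. Demidovich, P. Richtárik. Drift, computation, and prediction: Toward an optimization foundation for continual learning. arXiv:2612.43520.

[9] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. ICML 2013.

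[10] N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT 2019.

[11] P. Jain, D. Nagaraj, P. Netrapalli. Making the last iterate of SGD information theoretically optimal. COLT 2019.

[12] M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.

[13] A. Defazio, A. Cutkosky, H. Mehta, K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831.

[14] G. Kornowski, O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.

[15] X. Cai, J. Diakonikolas. Last iterate convergence of incremental methods and applications in continual learning. arXiv:2403.06873.

[16] A. Taylor, J. Hendrickx, F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. SIAM J. Optimization, 2017.

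[17] J. Wang, W. Wang, N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch prox. COLT 2017.

[18] G. Beretta, T. Cesari, R. Colomboni, A. Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980.

[19] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

## A Theoretical Analyses

### A.1 Preliminaries

**Shift measures.** The measure $d_{t,t_{\rm te}}$ of [1] is a discrepancy plus a combined error. The discrepancy is at most $D_t$ by the triangle inequality. The combined error is at most $D_t$ by evaluation at a minimizer of $L_t$. Conversely, the proof of the weighted-loss lemma in [1, §A.2] shows that
$$|(L_t-\min L_t)-(f-\min f)|\le d_{t,t_{\rm te}}.$$
Hence $D_t/2\le d_{t,t_{\rm te}}\le2D_t$.

**One step.** Optimality in (1) gives
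$$\eta_t(\widehat L_t(W_t)-\widehat L_t(z))\le\langle W_{t-1}-W_t,W_t-z\rangle\qquad\text{for all }z\in\mathcal W.$$
For $\eta_t>0$ it follows that
$$f(W_t)-f(z)\le D_t+e_t(z)+\frac{\langle W_{t-1}-W_t,W_t-z\rangle}{\eta_t},\tag{2}$$
where $e_t(z)=(L_t-\widehat L_t)(W_t)-(L_t-\widehat L_t)(z)$.

Suppose that the step is predetermined, sample losses are 1-Lipschitz, and $z$ depends only on earlier batches. Replacing one sample changes the 1-strongly convex objective in (1) by a $(2\eta_t/m)$-Lipschitz function. It therefore moves $W_t$ by at most $2\eta_t/m$. Exchanging each sample with an independent copy gives $\mathbb E(L_t-\widehat L_t)(W_t)\le2\eta_t/m$. The term at $z$ has mean zero, so
$$\mathbb E\,e_t(z)\le2\eta_t\sigma^2.\tag{3}$$

**Products.** On a product domain with a separable loss, (1) acts separately on each factor. Shifts and excesses add over the factors. Most of our constructions use the following factor.

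**Lemma 1.** *Take a block of consecutive periods whose steps sum to $H>0$, followed by periods whose steps sum to $S$. Let $x\in[0,r]$ start at 0. Give it the loss $-(r/H)x$ in the block, and the loss $ax$ with $a>0$ in all other periods, including the test. Its shift is $r(a+r/H)$ in the block and zero elsewhere. Its final excess is $a(r-aS)_+$.*

*If $S>0$ and $r=a(S+\sqrt{S(S+H)})$, then*
$$\frac{\text{excess}}{\text{shift}}=\frac{\sqrt{S+H}-\sqrt S}{\sqrt{S+H}+\sqrt S}.\tag{4}$$

*Proof.* The coordinate stays at 0 until the block, reaches $r$ at its end, and then falls to $(r-aS)_+$. For (4), put $p=\sqrt S$ and $q=\sqrt{S+H}$. Then $r=ap(p+q)$, the excess is $a^2pq$, and the shift is $a^2pq(q+p)/(q-p)$. ∎

### A.2 Proof of Theorem 1

**(a)** Let $z_0$ be a minimizer of $f$ within distance $R$ of $W_0$, and let $z_t=(1-w_t)z_{t-1}+w_tW_t$. Since $w_T=1$, we have $z_T=W_T$. Define
$$\Phi_t=f(z_t)+\frac{\|W_t-z_t\|^2}{4S_{t+1}}\quad(t<T),\qquad\Phi_T=f(W_T).$$
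Fix $t$, and write $A=W_{t-1}-z_{t-1}$, $B=W_t-z_{t-1}$, and $M=S_t+S_{t+1}$. Then $W_t-z_t=(2S_{t+1}/M)B$. Hence $\Phi_t=f(z_t)+S_{t+1}\|B\|^2/M^2$, including at $t=T$. By convexity and (2),
$$
\begin{aligned}
\Phi_t-f(z_{t-1})-w_t\big(D_t+e_t(z_{t-1})\big)
&\le\frac{\langle A-B,B\rangle}{M}+\frac{S_{t+1}\|B\|^2}{M^2}\\
&=\frac{\langle A,B\rangle}{M}-\frac{S_t\|B\|^2}{M^2}\le\frac{\|A\|^2}{4S_t}.
\end{aligned}
$$
Thus $\Phi_t\le\Phi_{t-1}+w_t(D_t+e_t(z_{t-1}))$. Sum over $t$, using (3) in the sampled case.

**(b)** Give each period with $d_t>0$ its own coordinate from Lemma 1, with $a$ scaled so that the shift equals $d_t$. For $t<T$, the ratio (4) is
$$\frac{\eta_t}{(\sqrt{S_t}+\sqrt{S_{t+1}})^2}\ge\frac{w_t}2.$$
For $t=T$, the choice $r=a\eta_T$ gives ratio $1/2$. Add a coordinate in $[0,R]$ that starts at $R$ and always has slope $R/(2S_1)$. It ends at $R/2$ and contributes $R^2/(4S_1)$.

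**(c)** Part (a) gives the upper bound $d\sum_{k\le T}1/(2k-1)$. For the lower bound, rescale so that $\eta=d=1$.

For each $j\ge1$ with $(j+1)^2\le T$, assign one coordinate to the ages in $(j^2,(j+1)^2]$. This block has $H=2j+1$ periods and is followed by $S=j^2$ periods. Put
$$\kappa^2=\frac{2S}{S+H},\qquad p_i=\kappa(\sqrt{i+1}-1),\qquad b_i=p_i-p_{i-1},\qquad a=\frac{p_H}{2S}.$$
The coordinate lies in $[0,p_H]$, starts at 0, and has loss $ax$ outside the block. In the $i$th period of the block, its loss is $ax+(a+b_i)(p_i-x)_+$. The update then moves it from $p_{i-1}$ to $p_i$.

Since $p_H^2\le\kappa^2H$, the shift is
$$ap_i+b_ip_i\le\frac{\kappa^2H}{2S}+\kappa^2\frac{\sqrt{i+1}-1}{\sqrt{i+1}+\sqrt i}\le\frac{\kappa^2H}{2S}+\frac{\kappa^2}2=1.$$
The coordinate ends at $p_H/2$, with excess
$$\frac{p_H^2}{4S}=\frac{(\sqrt{2j+2}-1)^2}{2(j+1)^2}\ge\frac1{j+1}-\frac{\sqrt2}{(j+1)^{3/2}}.$$
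The blocks are disjoint, and summing over $j$ gives $\frac12\ln T-O(1)$. ∎

### A.3 Proofs of Theorem 2 & Proposition 1

*Proof of Theorem 2.* **Upper bound.** Freezing has excess at most $\delta_{T+1}$. Alternatively, use step $hi$ at each age $i\le k$, and zero steps earlier. The weight at age $i$ is then $1/i$. Theorem 1(a), applied to the last $k$ periods, gives the bound
$$\frac1{2hk(k+1)}+2hk\sigma^2+\sum_{i\le k}\frac{\delta_i}i.$$
Take $h=1/(2\sigma k^{3/2})$.

**Lower bound.** Fix a schedule, and let $\varepsilon$ be its worst-case expected excess over admissible linear instances on boxes. Let $\nu_i$ be its step at age $i$, and let $A_k=\sum_{i\le k}\nu_i$. We show that $V\le(8C+9)\varepsilon$ with $C=3000$. We may assume $\varepsilon<\delta_{T+1}/2$.

*Step 1: the total step is large.* Take $\mathcal W=[0,1]$, $L_0=0$, and $W_0=1$. Zero training losses and $f(x)=\delta_1x$ show that $\varepsilon\ge\delta_1$.

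Next, take the exact losses $L_1=\dots=L_T=f=ax$ with $a=\min\{\delta_{T+1},1/(2A_T)\}$. Then $W_T\ge1/2$, so $a\le2\varepsilon<\delta_{T+1}$. Hence $\varepsilon>0$ and $A_T\ge1/(4\varepsilon)$.

*Step 2: noise forces the total to build up gradually.* Put $s_0=C\varepsilon/\sigma^2$. For $s_0\le s\le1/(C\varepsilon)$, let $k(s)$ be the least $k$ with $A_k\ge s$, which exists by Step 1. We claim that
$$k(s)>s/s_0\qquad\text{and}\qquad A_{k(s)}<2s.\tag{5}$$

Choose any numbers $0\le h_i\le\nu_i$, for $i\le k(s)$, with $\sum_ih_i=s$. Set
$$Q=\sum_ih_i^2,\qquad r_i=h_i\min\{\sigma/8,\,Q^{-1/2}\},\qquad a_i=\frac{r_i}{2s}.$$
On $\prod_i[0,r_i]$, start at 0 and give every sample the loss $\sum_ja_jx_j$. At each age $i\le k(s)$, add $\xi x_i/2$ to each sample loss, with an independent uniform sign $\xi$. There is no shift. The instance is normalized because $\sum_ir_i^2\le1$ and $\sum_ia_i\le\sigma/16$.

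The batch mean $\bar\xi$ satisfies $\mathbb E\bar\xi^2=\sigma^2$ and $\mathbb E\bar\xi^4\le3\sigma^4$. By the Paley–Zygmund inequality and symmetry, $\bar\xi\le-\sigma/2$ with probability at least $3/32$. On this event the slope of $x_i$ at age $i$ is at most $-\sigma/8$, so $x_i$ reaches $r_i$. The later steps sum to less than $s$, so $x_i$ ends at $r_i/2$ or above. Therefore
$$\varepsilon\ge\frac3{32}\sum_i\frac{r_i^2}{4s}>\frac{\min\{\sigma^2Q,1\}}{Cs}.$$
Since $1/(Cs)\ge\varepsilon$, we obtain $Q<ss_0$.

Cauchy–Schwarz gives $Q\ge s^2/k(s)$, which proves the first part of (5). If $\nu_{k(s)}\ge s$, we could choose $h_{k(s)}=s$ and obtain $s^2<ss_0$, a contradiction. Thus $\nu_{k(s)}<s$, which proves the second part.

*Step 3: every scale can be corrupted.* Let $N=\sigma^2/(C\varepsilon)^2$. If $N<8$, then $V\le\sigma+\delta_1\le(3C+1)\varepsilon$.

Otherwise, let $J=\lfloor\log_8N\rfloor$. For $0\le j\le J$, put $s_j=8^js_0\le1/(C\varepsilon)$ and $k_j=k(s_j)$. By (5),
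$$8^j<k_j\le T,\qquad s_j\le A_{k_j}<2s_j.$$
For each $j<J$, apply Lemma 1 to the ages in $(k_j,k_{j+1}]$. Here $S=A_{k_j}$ and $H>3S$. Choose
$$q_j=\min\{\delta_{8^j},8\varepsilon\},\qquad r^2=q_jS,\qquad a=\frac r{2S},$$
omitting the coordinate if $q_j=0$. Its excess is $q_j/4$. Its shift is at most $(\frac12+\frac13)q_j$, which respects the budget because $k_j>8^j$ and the blocks are disjoint.

Each coordinate has slope at most its own $a$ in absolute value. The squared diameter and squared Lipschitz constant are therefore at most, respectively,
$$16\varepsilon\sum_{j<J}s_j\le\frac{16}{7C}\qquad\text{and}\qquad2\varepsilon\sum_{j<J}\frac1{s_j}\le\frac{16\sigma^2}{7C}.$$
So the instance is admissible, and $\sum_jq_j\le4\varepsilon$. In particular no $q_j$ equals $8\varepsilon$, whence $\sum_{j<J}\delta_{8^j}\le4\varepsilon$.

Finally, take $k=8^{J-1}>N/64$. Then $\sigma/\sqrt k<8C\varepsilon$, and monotonicity gives
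$$\sum_{i\le k}\frac{\delta_i}i\le\delta_1+(\ln8)\sum_{j=1}^{J-1}\delta_{8^j}\le9\varepsilon.\qquad∎$$

*Proof of Proposition 1.* The case $\alpha_T=0$ is freezing. Otherwise, let $z$ minimize $f$ and put $\rho_t=\mathbb E\|W_t-z\|^2\in[0,1]$. By (2) and (3),
$$\mathbb Ef(W_t)-f(z)\le D_t+2\eta\sigma^2+\frac{\rho_{t-1}-\rho_t}{2\eta}.$$
Summation by parts gives $\sum_{t\ge1}\alpha_t(\rho_{t-1}-\rho_t)\le\alpha_T$. Also $f(W_0)-f(z)\le D_0$. Jensen's inequality yields the first claim. Freezing, or uniform weights on the last $k$ periods, gives $\mathcal E^{\rm all}\le2U$.

For the lower bound, let $a=U/4$. On $[0,1]$, with $W_0=0$, use sample losses $\xi x$ with $\xi\in\{-1,1\}$. In two instances, $\xi$ has mean $+a$ or $-a$, respectively, at the test and at the $k$ ages where $\delta_i<a$. It has mean zero elsewhere.

If $k\ge1$, then $\sigma/\sqrt k\ge U-\delta_k>3a$. The Kullback–Leibler divergence between the two data laws is thus at most $3mka^2\le1/3$. By Pinsker's inequality, their total variation distance is less than $1/2$. The excesses are $ax$ and $a(1-x)$, so their expectations sum to at least $a/2$. One of them is at least $U/16$. ∎

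### A.4 Proof of Theorem 3

Put $\varepsilon=Jd/8$ and $h=80\varepsilon/\sigma^2$. For $1\le j\le J$, put
$$H_j=4^jh,\qquad r_j=\tfrac12\sqrt{dH_j},\qquad a_j=r_j/H_j,$$
so that $a_jr_j=d/4$. Since $4J\le8^{J+1}$ and $40J^24^J\le64^{J+1}$, the hypothesis gives
$$\varepsilon\le\sigma/32,\qquad H_J\le\frac1{4Jd}.$$

The model $(y,v,x)$ starts at 0, and its loss is the sum of three parts.

- **Noise.** The vector $y\in\mathbb R^{2m}$ satisfies $\|y\|\le1/4$. Its sample loss is $\frac\sigma8\|y\|+\frac12\langle\xi,y\rangle$, where $\xi$ is a uniformly random standard basis vector minus its mean.
- **Drift.** The scalar $v\in[0,1/2]$ has loss $-4\varepsilon tv/(T+1)$ in period $t$.
- **Fluctuation.** Each $x_j\in[0,r_j]$ has loss $-a_jx_j$ during phase $j$ and $a_jx_j$ otherwise. The phases run in the order $J,\dots,1$, starting in period 1. Phase $j$ ends with the first update that gives $x_j=r_j$.

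We have $\sum_jr_j^2\le dH_J/3\le1/12$ and $\sum_ja_j^2\le d/(12h)\le1/120$. The squared diameter is at most $\frac14+\frac14+\frac1{12}$. The squared Lipschitz constant is at most $(\frac58)^2+(\frac18)^2+\frac1{120}$. The initial model minimizes $L_0$, so the environment is normalized.

Any two periods differ in at most two fluctuation slopes, which contribute at most $d$ to the oscillation. The drift contributes $2\varepsilon|s-t|/(T+1)\le\Delta|s-t|$.

Suppose that every next-period excess is below $\varepsilon$.

*Each step is small.* We have $\|y_t\|<8\varepsilon/\sigma\le1/4$ for all $t\le T$. If a batch contains the $i$th basis vector $n_i$ times, then
$$\|\bar\xi_t\|^2=\sum_i(n_i/m)^2-\frac1{2m}\ge\frac{\sigma^2}2.$$
The ball constraint is inactive, so (1) gives
$$\|y_t\|=\big(\|y_{t-1}-\eta_t\bar\xi_t/2\|-\eta_t\sigma/8\big)_+\ge\eta_t\sigma/5-\|y_{t-1}\|.$$
Hence $\eta_t<h$.

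*All phases finish.* The final excess of $v$ is $4\varepsilon(1/2-v_T)$, so $v_T>1/4$. Its slope is never larger than $4\varepsilon$ in absolute value. Therefore
$$\sum_t\eta_t>\frac1{16\varepsilon}\ge2H_J.$$
The steps in phase $j$, finished or not, sum to less than $H_j+h\le\frac54H_j$. All phases together use less than $2H_J$. Thus phase 1 ends in some period $t\le T$.

*The errors coexist.* The steps after phase $j$, up to period $t$, sum to at most $\frac54\sum_{i<j}H_i<H_j/2$. Hence $x_j\ge r_j/2$ in $W_t$ for every $j$. All fluctuation slopes are positive in period $t+1$. The excess is therefore at least $\sum_ja_jr_j/2=\varepsilon$, a contradiction.

For the second claim, denote the exponential weights at time $t$ by $\alpha_s$. Their mean age is at most $1/(1-\gamma)$. The weighted objective thus differs from $L_{t+1}$ by a function of oscillation at most
$$d+\frac\Delta{1-\gamma}+\frac14\Big\|\sum_{s=1}^t\alpha_s\bar\xi_s\Big\|.$$
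By [19], independent centered Euclidean vectors with $\|X_i\|\le b_i$ satisfy
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_ib_i^2}\Big).$$
Applied to the individual samples, this holds with $\sum_ib_i^2\le(1-\gamma)\sigma^2$. A union bound over $t$ completes the proof. ∎

### A.5 Proofs of Propositions 2 & 3

*Proof of Proposition 2.* By (2), if $f(z)\le f(W_t)-d$, then $\|W_t-z\|\le\|W_{t-1}-z\|$. This is also true when $\eta_t=0$.

Suppose that $f(W_T)>f(W_0)+2nd$. For $0\le j\le n$, let $p_j$ be the last iterate with loss at most $f(W_0)+2jd$. For $i<j$, the midpoint of $p_i$ and $p_j$ has loss at most $f(W_0)+(2j-1)d$. No update after $p_j$ moves away from this midpoint. Thus $W_T$ lies in the ball with diameter $[p_i,p_j]$, so the vectors $u_j=p_j-W_T$ have pairwise nonpositive inner products.

These $n+1$ vectors are linearly dependent. Write a dependence as $\sum_{i\in P}c_iu_i=\sum_{j\in Q}c_ju_j$, with positive coefficients, disjoint index sets, and $P\ne\emptyset$. The inner product of the two sides is nonpositive, so both sides vanish. Then $W_T$ is a convex combination of points with smaller loss, which contradicts convexity.

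For the lower bound, apply (4) with shift $d$ to the $n$ age blocks $(M^{j-1},M^j]$, where $M=\lfloor T^{1/n}\rfloor$. Each ratio tends to 1. ∎

*Proof of Proposition 3.* A parameter in cohort $j$ has slope $\pm1/(2J\cdot3^{j-1})$. It therefore moves by $1/(2\cdot3^{j-1})$ per period, subject to clipping. In an affected cohort, it rises from 0 to 1 during its block and falls to $1/2$ during the remaining $3^{j-1}$ periods. Unaffected parameters stay at 0. Reversing one cohort's preference causes shift $1/J$.

In (a), a weighted minimizer serves the unaffected group perfectly and has excess at most $1/J$. The affected group carries half of the interactions, so the disparity is at most $2/J$.

In (b), each unpenalized update is symmetric between the groups and has zero disparity. It therefore also minimizes the penalty, and it remains the unique minimizer of the penalized objective. Induction over the periods finishes the proof. ∎
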